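\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H^2}
\newcommand{\Sz}{\mathsf S}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\xrightarrow{law}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title[Minimax bounds for the non-ergodic Vasicek model]{Sharp Minimax Bounds for the Non-Ergodic Vasicek Model Driven by the Sum of a Rough and a Smooth Gaussian Process}
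\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact local asymptotic minimax risk for the drift parameters $(\theta,\mu)$ of a continuously observed non-ergodic Vasicek model. The noise has a known law. It is a rough self-similar Gaussian process, possibly plus an independent smooth one, under spectral conditions that cover the five rough and two smooth noises of Chen, Gao and Li. For a rough noise alone, their least squares rates cannot be improved. If the smooth summand is a trifractional Brownian motion with parameters $H',K$ and has the larger self-similarity index $H=H'K$, least squares estimates $\mu$ at the rate $T^{1-H}$, but the optimal rate is $T^{1-H}(\log T)^{(1-H)/(2H')}$. For the Lei--Nualart process it is $(T\log T)^{1-H}$. The constants are explicit. The main tool is a Szeg\H{o}-type formula for two self-similar processes with different indices.
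\end{abstract}
\maketitle

\section{Introduction and main results}

Consider the Vasicek model
\begin{equation}\label{model}
\mathrm dX_t=\theta(\mu+X_t)\dif t+\mathrm dG_t,\qquad X_0=0,\quad \theta>0,\ \mu\in\R,
\end{equation}
where $G$ is a continuous centered Gaussian process and $X$ is observed on $[0,T]$. With $\alpha=\theta\mu$ and $\bar X=T^{-1}\int_0^TX_t\dif t$, the least squares estimators are
\[
\hat\theta_T=\frac{\frac12X_T^2-X_T\bar X}{\int_0^TX_t^2\dif t-T\bar X^2},\qquad
\hat\alpha_T=\frac{X_T}T-\hat\theta_T\bar X,\qquad \hat\mu_T=\frac{\hat\alpha_T}{\hat\theta_T}.
\]
Their limit law was obtained in \cite{EE} under general conditions on $G$. Chen, Gao and Li \cite{CGL} treated seven self-similar noises and found the rates $T^\beta e^{\theta T}$ for $\theta$ and $T^{1-H}$ for $\mu$. Here $H$ is the self-similarity index and $\beta\in\{1-H,\frac12-H,0\}$.

These results do not say whether another estimator can do better. When $G$ is a fractional Brownian motion (fBm), maximum likelihood improves the constants but not the rates; see \cite{Tan,LR,TXY}. Likelihood methods for sums of two fBms are developed in \cite{CCK,MRS}.

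Five of the noises of \cite{CGL} are rough, and the other two are smooth on $(0,\infty)$. We determine exactly how far least squares can be improved for a rough noise, and for the sum of a rough and a smooth one. In the second case the rates themselves can be improved.

A centered $H$-self-similar process $S$ is said to have the \emph{spectral density} $f_S$ if
\[
\E[S_sS_t]=\frac{(st)^H}{2\pi}\int_\R (s/t)^{i\lambda}f_S(\lambda)\dif\lambda,\qquad s,t>0 .
\]

\begin{hyp}\label{rough}
$N$ is a continuous centered Gaussian process, self-similar of index $h\in(0,1)$. Its spectral density is continuous and positive, and $f_N(\lambda)\sim c|\lambda|^{-1-2\nu}$ as $|\lambda|\to\infty$, for some $c>0$ and $\nu\in(0,1)$.
\end{hyp}

\begin{hyp}\label{smooth}
$L$ is a continuous centered Gaussian process, self-similar of index $H\in(0,1)$. Its spectral density is positive, $\log f_L$ is Lipschitz on $\R$, and $\int\lambda^4f_L(\lambda)\dif\lambda<\infty$.
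\end{hyp}

To list the noises of \cite{CGL}, let $R^B_h$ be the covariance of the fBm with Hurst index $h$, and put
\[
Q_{h,\gamma}(s,t)=s^{2h}+t^{2h}-(s^\gamma+t^\gamma)^{2h/\gamma}.
\]

\begin{example}\label{exsmooth}
The following covariances satisfy Hypothesis~\ref{smooth}. They are Examples 1.1--1.2 of \cite{CGL}.
\begin{enumerate}
\item[(a)] The Lei--Nualart process: $\frac12\operatorname{sgn}(1-2H)Q_{H,1}$ with $H\ne\frac12$. Here we set $\gamma=1$, $K=2H$ and $\kappa=H/|\Gamma(1-2H)|$.
\item[(b)] The trifractional Brownian motion: $Q_{H,2H'}$ with $H=H'K$ and $H',K\in(0,1)$. Here we set $\gamma=2H'$ and $\kappa=2H/\Gamma(1-K)$.
\end{enumerate}
\end{example}

\begin{example}\label{exrough}
The following covariances satisfy Hypothesis~\ref{rough}. They are Examples 1.3--1.7 of \cite{CGL}.
\begin{enumerate}
\item[(a)] $\frac12(s\wedge t)^{2h}-\frac12Q_{h,1}$ with $h<\frac12$. Here $\nu=\frac12$ and $c=h$.
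\item[(b)] $\Gamma(1-2h)(s\wedge t)^{2h}$ with $h<\frac12$. Here $\nu=\frac12$ and $c=2h\Gamma(1-2h)$.
\item[(c)] The sub-bifractional Brownian motion: $R^B_h+\frac12Q_{h,1}-Q_{h,\gamma}$ with $h<\gamma<2$.
\item[(d)] The generalized fBm: $R^B_h+\frac\varrho2Q_{h,1}$ with $|\varrho|\le1$.
\item[(e)] $R^B_h-\frac12(s\wedge t)^{2h}$ with $h<\frac12$.
\end{enumerate}
In (c)--(e), $\nu=h$ and $c=\Gamma(2h+1)\sin\pi h$. At $h=\frac12$, (a) and (e) become a multiple of Brownian motion, which also satisfies the hypothesis.
\end{example}

Throughout the paper $G=N+L$, and the law of $G$ is known. The process $N$ satisfies Hypothesis~\ref{rough}. Either $L$ is independent of $N$ and satisfies Hypothesis~\ref{smooth}, or $L=0$; in the latter case we set $f_L=0$ and $H=h$. Let
\[
\beta=\nu-h,\qquad p=1-\max(h,H).
\]
For $x>0$, denote the Cauchy law and the corresponding geometric mean by
\[
\Pi_x(\mathrm d\lambda)=\frac{x\dif\lambda}{\pi(x^2+\lambda^2)},\qquad \Sz_x(w)=\exp\int\log w\dif\Pi_x .
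\]
Define $A_T,B_T>0$ by
\begin{equation}\label{AB}
A_T^{-2}=2c\,\theta^{2-2\nu}\,T^{-2\beta}e^{-2\theta T},\qquad
B_T^{-2}=\frac{2p}{T^2}\,\Sz_p\big(T^{2h}f_N+T^{2H}f_L\big).
\end{equation}
Finally, let $Z=\mu+\theta\int_0^\infty e^{-\theta s}G_s\dif s$, and let $\xi,\eta$ be standard normal variables such that $Z,\xi,\eta$ are independent.

\begin{theorem}\label{main}
Fix $\theta>0$ and $\mu\in\R$. Let $\ell:\R^2\to[0,\infty)$ be bounded and continuous, with convex symmetric sublevel sets. Let $U_T(r)$ be the set of $(\theta',\mu')$ with $A_T^2(\theta'-\theta)^2+\theta^2B_T^2(\mu'-\mu)^2\le r^2$. Then all estimators $(\tilde\theta_T,\tilde\mu_T)$ satisfy
\[
\lim_{r\to\infty}\liminf_{T\to\infty}\sup_{(\theta',\mu')\in U_T(r)}
\E_{\theta',\mu'}\,\ell\big(A_T(\tilde\theta_T-\theta'),\,\theta B_T(\tilde\mu_T-\mu')\big)\ \ge\ \E\,\ell(\xi/Z,\eta).
\]
The maximum likelihood estimator $(\theta^*_T,\mu^*_T)$ attains equality, and
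\[
\big(A_T(\theta^*_T-\theta),\,\theta B_T(\mu^*_T-\mu)\big)\law(\xi/Z,\eta).
\]
\end{theorem}

When a smooth noise of \cite{CGL} has the larger index, $B_T$ contains a logarithm.

\begin{theorem}\label{loggain}
Let $L$ be $\sigma>0$ times a process of Example~\ref{exsmooth}, and let $H>h$. Then
\[
B_T^{-2}\sim 2(1-H)\,\sigma^2\kappa\,\Gamma\Big(1-K+\frac1\gamma\Big)^2\,T^{2H-2}\Big(\frac{2(H-h)}\pi\log T\Big)^{-2(1-H)/\gamma}.
\]
For the Lei--Nualart process this reads
\[
B_T^{-2}\sim\sigma^2H|2H-1|\,\Gamma(3-2H)\Big(\frac{2(H-h)}\pi\,T\log T\Big)^{2H-2}.
\]
\end{theorem}

The constant depends on the rough summand only through $h$, and not on its amplitude. The next theorem shows what least squares loses.

\begin{theorem}\label{lse}
\begin{enumerate}
\item[(i)] If $\beta<1-H$, in particular if $L=0$, then $A_T(\hat\theta_T-\theta)\law\xi/(Z\sqrt{\sin\pi\nu})$. If $\beta\ge1-H$, then $T^{1-H}e^{\theta T}|\hat\theta_T-\theta|$ and its reciprocal are bounded in probability. Thus $\hat\theta_T$ has the optimal rate if and only if $\beta\le 1-H$.
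\item[(ii)] $\theta T^p(\hat\mu_T-\mu)\law\mathcal N(0,\lambda_G^2)$, where $\lambda_G^2=\lim T^{2p-2}\E G_T^2>0$. This rate is optimal, that is $B_T=O(T^p)$, if and only if
\[
H\le h\qquad\text{or}\qquad\int_\R\frac{\log f_L(\lambda)}{1+\lambda^2}\dif\lambda>-\infty .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For the five rough noises, the rates of \cite{CGL} are therefore optimal. Measured by the ratio of squared scales, the efficiency of $\hat\theta_T$ is $1$ in Example~\ref{exrough}(a),(b). It is $\sin\pi h$ in (c)--(e), the factor known for fBm from \cite{Tan,TXY}. The efficiency of $\hat\mu_T$ is $2p\,\Sz_p(f_N)/\E N_1^2$, which equals $4h(1-h)$ in (b).

In the setting of Theorem~\ref{loggain}, the efficiency of $\hat\mu_T$ is zero. If moreover $N$ is as in (a) or (b) and $H>h+\frac12$, then $\hat\theta_T$ misses the optimal rate by the factor $T^{H-h-1/2}$.
\end{remark}

Theorem~\ref{main} rests on the asymptotics of two norms. Let $\|\cdot\|_T$ be the norm of the Cameron--Martin space $\mathcal H_T$ of $(G_t)_{t\le T}$. Put $g_\theta(t)=(e^{\theta t}-1)/\theta$ and $g_0(t)=t$.

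\begin{proposition}\label{norms}
As $T\to\infty$, $\|g_\theta\|_T\sim A_T$ and $\|g_0\|_T\sim B_T$.
\end{proposition}

For a single self-similar process, such norms can be found by spectral factorization after Lamperti's transformation. This method is due to Nuzman and Poor \cite{NP}, and Lemma~\ref{one} is an instance of it. The link between estimating a mean and Szeg\H{o}'s extremal problem is classical; see the survey \cite{Gin}.

The new step is the case $H>h$. The extremal problem then lives on two different vertical lines, and it is solved asymptotically in Lemma~\ref{two}. The resulting logarithm agrees with the known principle that noisy analytic data can be extrapolated over a range governed by the logarithm of the noise level; see \cite{BDM}.

Section~\ref{prelim} collects the results we quote. Proposition~\ref{norms} is proved in Section~\ref{secnorms}. Section~\ref{secmain} checks the examples and proves the theorems. Constants $C$ do not depend on $T$ and may change between occurrences.

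\section{Preliminary}\label{prelim}

For a finite signed measure $m$ on $(0,1]$, write $M(z)=\int u^zm(\mathrm du)$. By Fubini's theorem,
\begin{equation}\label{var}
\Var\int G_{Tu}\,m(\mathrm du)=\frac{T^{2h}}{2\pi}\int|M(h+i\lambda)|^2f_N\dif\lambda+\frac{T^{2H}}{2\pi}\int|M(H+i\lambda)|^2f_L\dif\lambda .
\end{equation}
Let $C_0[0,T]$ be the space of continuous functions vanishing at $0$. For $g$ in this space,
\begin{equation}\label{CM}
\|g\|_T^2=\sup_{m\ne0}\frac{\big(\int g(Tu)\,m(\mathrm du)\big)^2}{\Var\int G_{Tu}\,m(\mathrm du)} .
\end{equation}
We write $\|g\|_{N,T}$ for the same norm with $N$ in place of $G$. Then $\|g\|_T\le\|g\|_{N,T}$.

Let $\delta=\delta_T$ be the divergence operator of $(G_t)_{t\le T}$. For $g\in\mathcal H_T$, $\delta(g)$ is the element of the closed linear span of $(G_t)_{t\le T}$ determined by
\begin{equation}\label{repr}
\E[\delta(g)G_t]=g(t),\qquad t\le T .
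\end{equation}
Its variance is $\|g\|_T^2$. We also write $Iy(t)=\int_0^ty_s\dif s$.

\subsection{Outer functions}
The following facts are standard; see \cite[Chapter 2]{DM}. Let $\HH$ be the space of Laplace transforms $F$ of real functions $\psi\in L^2(0,\infty)$, with
\[
\|F\|^2=\frac1{2\pi}\int|F(i\lambda)|^2\dif\lambda=\int\psi^2 .
\]
The corresponding integral over a line $\re z=x>0$ is at most $\|F\|^2$. Moreover
\begin{equation}\label{eval}
\max_{F\ne0}F(x)^2/\|F\|^2=1/(2x),\qquad x>0 .
\end{equation}

Let $w\ge0$ be even, with $\log w\in L^1(\Pi_1)$. Its outer function $D_w$ is analytic on $\re z>0$ and positive on $(0,\infty)$, and
\[
\log|D_w(x+i\lambda)|^2=(\Pi_x*\log w)(\lambda).
\]
Thus $D_w(x)^2=\Sz_x(w)$, and $|D_w(i\lambda)|^2=w(\lambda)$ a.e. Products of outer functions are outer, and so are $1-e^{-z}$ and the real powers of $z$. An outer function $D$ with square integrable boundary values lies in $\HH$, and the functions $e^{-sz}D(z)$, $s\ge0$, span a dense subspace (the Beurling--Lax theorem).

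For an integer $n\ge0$, let $\mathcal E_n$ be the real span of the functions $e^{-sz}\big((1-e^{-z})/z\big)^n$, $s\ge0$. If $\int w(\lambda)(1+|\lambda|)^{-2n}\dif\lambda<\infty$, it follows that $\mathcal E_nD_w$ is dense in $\HH$. Then \eqref{eval} gives Szeg\H{o}'s formula
\begin{equation}\label{szego}
\inf\Big\{\frac1{2\pi}\int|k(i\lambda)|^2w(\lambda)\dif\lambda:\ k\in\mathcal E_n,\ k(x)=1\Big\}=2x\,\Sz_x(w).
\end{equation}

\subsection{Change of measure and the minimax theorem}
The first result is the affine case of Ramer's theorem \cite{Ram}; see also \cite[Chapter 6]{Bog}.

\begin{theorem}\label{ramer}
Let $\mathcal A$ be a bounded operator on $C_0[0,T]$ with $\E\|\mathcal AG\|_T^2<\infty$. Let $g\in\mathcal H_T$ and $U=\mathcal AG+g$. Then $\mathcal A$ is a Hilbert--Schmidt operator on $\mathcal H_T$, and $\E\,\delta(U)^2\le2\E\|U\|_T^2$. Let $\lambda_j$ be its nonzero complex eigenvalues on $\mathcal H_T$, and suppose that none equals $1$. Then for bounded measurable $\Phi$,
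\[
\E\,\Phi(G)=\Big|\prod_j(1-\lambda_j)e^{\lambda_j}\Big|\ \E\Big[\Phi(G-U)\exp\big(\delta(U)-\tfrac12\|U\|_T^2\big)\Big].
\]
\end{theorem}

The second is the local asymptotic minimax theorem under mixed normality; see \cite{Jeg} and \cite[Chapter 7]{Hop}.

\begin{theorem}\label{lam}
Let $\rho_T\to0$ be invertible matrices. Suppose that under $P_\vartheta$, for every bounded family $u_T$,
\[
\log\frac{\mathrm dP^T_{\vartheta+\rho_Tu_T}}{\mathrm dP^T_\vartheta}=u_T^\top\Delta_T-\tfrac12u_T^\top J_Tu_T+o_P(1),\qquad(\Delta_T,J_T)\law(J^{1/2}\zeta,J),
\]
where $J$ is a.s. positive definite and $\zeta$ is a standard normal vector independent of $J$. Then for $\ell$ as in Theorem~\ref{main} and all estimators $\tilde\vartheta_T$,
\[
\lim_{r\to\infty}\liminf_{T\to\infty}\sup_{|u|\le r}\E_{\vartheta+\rho_Tu}\,\ell\big(\rho_T^{-1}(\tilde\vartheta_T-\vartheta)-u\big)\ge\E\,\ell(J^{-1/2}\zeta).
\]
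Equality holds if $\rho_T^{-1}(\tilde\vartheta_T-\vartheta)=J_T^{-1}\Delta_T+o_P(1)$.
\end{theorem}

\section{Proof of Proposition~\ref{norms}}\label{secnorms}

\subsection{Two extremal problems}
Under Hypothesis~\ref{smooth}, $f_L(\lambda)\le C\int_\lambda^{\lambda+1}f_L$. Hence $f_L$ is bounded and is $o(\lambda^{-4})$ at infinity. The density $f_N$ is bounded as well.

\begin{lemma}\label{one}
We have $\|g_0\|_{N,T}^{-2}=2(1-h)\,\Sz_{1-h}(f_N)\,T^{2h-2}$ and $\|g_\theta\|_{N,T}\sim A_T$.
\end{lemma}

\begin{lemma}\label{two}
Let $H>h$, so that $p=1-H$. For $\eps\ge0$ put
\begin{equation}\label{veps}
v(\eps)=\inf_{m:\,M(1)=1}\Big\{\frac1{2\pi}\int|M(H+i\lambda)|^2f_L\dif\lambda+\frac{\eps^2}{2\pi}\int|M(h+i\lambda)|^2f_N\dif\lambda\Big\}.
\end{equation}
Then, as $\eps\to0$,
\[
v(\eps)\sim2p\,\Sz_p(f_L+\eps^2)\sim2p\,\Sz_p(f_L+\eps^2f_N).
\]
\end{lemma}

Both lemmas are proved in Subsection~\ref{lemproofs}.

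\subsection{Proof of Proposition~\ref{norms}}
\emph{Step 1: the norm of $g_0$.} By \eqref{CM}, $T^2\|g_0\|_T^{-2}$ is the infimum of \eqref{var} over all $m$ with $M(1)=1$.

If $H>h$, this infimum is $T^{2H}v(T^{h-H})$, and Lemma~\ref{two} applies.

If $H=h$, then $G$ itself satisfies Hypothesis~\ref{rough}, with density $f_N+f_L$. Lemma~\ref{one} gives $\|g_0\|_T=B_T$.

If $H<h$, divide \eqref{var} by $T^{2h}$. For each $m$ the second term decreases to $0$, so the infimum decreases to $2p\,\Sz_p(f_N)$ by Lemma~\ref{one}. By monotone convergence, $T^{2-2h}B_T^{-2}$ has the same limit.

\emph{Step 2: the norm of $g_\theta$.} Since $\|g_\theta\|_T\le\|g_\theta\|_{N,T}\sim A_T$, only a lower bound is needed. Take $0\ne k\in\mathcal E_0$ and write
\[
\Psi(z)=(1-e^{-z})^2k(z)=\sum_jd_je^{-s_jz},\qquad F(z)=z^{-1/2-\nu}\Psi(z).
\]
Then $|\Psi(z)|\le C\min(1,|z|^2)$ for $\re z\ge0$. Let $m$ put mass $d_j$ at $e^{-s_j/T}$, so that $M(z)=\Psi(z/T)$. We have
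\[
\int g_\theta(Tu)\,m(\mathrm du)=\theta^{-1}e^{\theta T}\big(\Psi(\theta)+o(1)\big).
\]

In the first term of \eqref{var}, substitute $\lambda=Ty$ and use $f_N(\lambda)\le C|h+i\lambda|^{-1-2\nu}$. By dominated convergence, this term is $T^{-2\beta}(c\|F\|^2+o(1))$. The second term is $O(T^{2H-4})$ because $\int\lambda^4f_L<\infty$. This is $o(T^{-2\beta})$, since $H+\nu<2$. Hence
\[
\liminf_{T\to\infty}T^{-2\beta}e^{-2\theta T}\|g_\theta\|_T^2\ge\frac{\theta^{2\nu-1}F(\theta)^2}{c\,\|F\|^2}.
\]
The function $z^{-1/2-\nu}(1-e^{-z})^2$ is outer and has square integrable boundary values. So these $F$ are dense in $\HH$. By \eqref{eval}, the supremum of the right side is $\theta^{2\nu-2}/(2c)$, as required. \qed

\subsection{Proof of Lemma~\ref{one} and Lemma~\ref{two}}\label{lemproofs}

\begin{proof}[Proof of Lemma~\ref{one}]
Let $D=D_{f_N}$. The function $\log\big(c^{-1}(1+\lambda^2)^{1/2+\nu}f_N\big)$ is bounded and vanishes at infinity, and $\Sz_x(1+\lambda^2)=(1+x)^2$. Therefore $D(x)\sim\sqrt c\,x^{-1/2-\nu}$ as $x\to\infty$.

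Given $m$, let $F(z)=M(h+z)D(z)\in\HH$ be the Laplace transform of $\psi$. Then $\Var\int N_{Tu}\,m(\mathrm du)=T^{2h}\int\psi^2$. These $\psi$ are dense in $L^2(0,\infty)$, because $\mathcal E_0D$ is dense in $\HH$. For an entire function $g(t)=\sum_{j\ge1}a_jt^j$,
\[
\int g(Tu)\,m(\mathrm du)=\sum_ja_jT^j\frac{F(j-h)}{D(j-h)}=\int_0^\infty\psi(\tau)\sum_j\frac{a_jT^je^{-(j-h)\tau}}{D(j-h)}\dif\tau .
\]
Taking the supremum in \eqref{CM} and setting $t=Te^{-\tau}$, we get
\[
\|g\|_{N,T}^2=\int_0^T\Big(\sum_j\frac{a_jt^{j-h}}{D(j-h)}\Big)^2\frac{\mathrm dt}t .
\]
For $g_0$ this is the first claim. For $g_\theta$ we have $a_j=\theta^{j-1}/j!$. The asymptotics of Poisson moments show that the sum is equivalent to $c^{-1/2}\theta^{-1}t^{-h}(\theta t)^{1/2+\nu}e^{\theta t}$ as $t\to\infty$. Integrating gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{two}]
Put $d=H-h$. If $q>0$ and $\log q\in L^1(\Pi_p)$, then
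\begin{equation}\label{insens}
\Sz_p(f_L+\eps^2q)\sim\Sz_p(f_L+\eps^2).
\end{equation}
Indeed, the logarithm of the ratio of the two weights is bounded by $|\log q|$ and tends to $0$ pointwise. Taking $q=f_N$ gives the second equivalence of the lemma.

\emph{Step 1: lower bound.} The function $M(h+z)D_{f_N}(z)$ lies in $\HH$, so its norm on the line $\re z=d$ is at most its boundary norm. Thus the expression in \eqref{veps} is at least
\[
\frac1{2\pi}\int|M(H+i\lambda)|^2w\dif\lambda,\qquad w=f_L+\eps^2q,\quad q(\lambda)=|D_{f_N}(d+i\lambda)|^2 .
\]
Here $q$ is integrable, and $\int|\log q|\dif\Pi_p\le\int|\log f_N|\dif\Pi_{p+d}<\infty$. Applying \eqref{eval} to $M(H+z)D_w(z)$ at $z=p$ gives $v(\eps)\ge2p\,\Sz_p(w)$. Now use \eqref{insens}.

\emph{Step 2: test functions.} The infimum in \eqref{veps} does not change if we also allow every $M$ with $M(h+\cdot)\in\HH$ and $M(1)=1$. To see this, truncate the inverse Laplace transform of $M(h+\cdot)$ to a compact interval; the result comes from a finite measure. Both integrals and $M(1)$ are continuous in the norm of $\HH$, since $f_L$ and $f_N$ are bounded.

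Let $0<\eps\le1$, and let $D_\eps$ be the outer function of $f_L+\eps^2$. Then $|D_\eps|\ge\eps$. We use
\[
M(z)=\frac{k(z-H)}{D_\eps(z-h)},\qquad k\in\mathcal E_n,\quad k(p)=1,
\]
divided by $M(1)$. The integer $n\ge1$ is chosen below. The denominator is based on the line $\re z=h$, so that $M(h+\cdot)\in\HH$. This creates a mismatch on the line $\re z=H$. We show that, up to a constant factor, the mismatch has a limit, which $k$ can then absorb.

Put $W_\eps=\log(f_L+\eps^2)$ and $\varphi_\eps=W_\eps-\Pi_d*W_\eps$, so that
\[
\frac{f_L(\lambda)+\eps^2}{|D_\eps(d+i\lambda)|^2}=e^{\varphi_\eps(\lambda)} .
\]
If $a$ is a Lipschitz constant of $\log f_L$, it is one of $W_\eps$ too. In
\[
\varphi_\eps(\lambda)-\varphi_\eps(0)=\int\big[W_\eps(\lambda)-W_\eps(\lambda+s)-W_\eps(0)+W_\eps(s)\big]\,\Pi_d(\mathrm ds),
\]
the bracket is therefore bounded in absolute value by $2a\min(|s|,|\lambda|)$. It follows that
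\begin{equation}\label{dom}
|\varphi_\eps(\lambda)-\varphi_\eps(0)|\le C_0\log(2+|\lambda|),
\end{equation}
with $C_0$ independent of $\eps$. It also follows that $\varphi_\eps-\varphi_\eps(0)$ converges pointwise, as $\eps\to0$, to an even function $\varphi$. Fix $n$ with $2n>C_0+1$.

\emph{Step 3: upper bound.} Keep $k$ fixed. By \eqref{dom} and dominated convergence,
\[
\frac1{2\pi}\int|M(H+i\lambda)|^2f_L\dif\lambda\le e^{\varphi_\eps(0)}\Big(\frac1{2\pi}\int|k(i\lambda)|^2e^{\varphi}\dif\lambda+o(1)\Big).
\]
The second term of \eqref{veps} equals
\[
\frac1{2\pi}\int|k(i\lambda-d)|^2f_N\,\frac{\eps^2}{f_L+\eps^2}\dif\lambda,
\]
which tends to $0$. It is thus $o(e^{\varphi_\eps(0)})$, because $e^{\varphi_\eps(0)}\ge f_L(0)/(1+\sup f_L)$.

Finally, $1-h=p+d$ and $\Pi_{p+d}=\Pi_p*\Pi_d$. Hence
\[
M(1)^{-2}=\exp\int W_\eps\dif\Pi_{p+d}=\exp\int(W_\eps-\varphi_\eps)\dif\Pi_p\sim\frac{e^{-\varphi_\eps(0)}\,\Sz_p(f_L+\eps^2)}{\Sz_p(e^\varphi)} .
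\]
The factor $e^{\varphi_\eps(0)}$ cancels, and we obtain
\[
\limsup_{\eps\to0}\frac{v(\eps)}{\Sz_p(f_L+\eps^2)}\le\frac1{2\pi\,\Sz_p(e^\varphi)}\int|k(i\lambda)|^2e^\varphi\dif\lambda .
\]
By \eqref{szego}, the infimum of the right side over $k$ is $2p$.
\end{proof}

\section{Proof of Theorems~\ref{main}--\ref{lse}}\label{secmain}

\begin{lemma}\label{check}
The assertions of Examples~\ref{exsmooth} and \ref{exrough} hold. In Example~\ref{exsmooth},
\begin{equation}\label{fL}
f_L(\lambda)=\kappa\,\frac{|\Gamma(1-K/2+i\lambda/\gamma)|^2}{H^2+\lambda^2}.
\end{equation}
\end{lemma}

\begin{proof}
For a kernel $R$ that is homogeneous of degree $2h$, let $\widehat R$ be the Fourier transform of $\tau\mapsto e^{-h\tau}R(1,e^\tau)$. For $(s\wedge t)^{2h}$ it equals $2h/(h^2+\lambda^2)$. Put $K=2h/\gamma$ and
\[
b(\lambda)=\pi^{-1}\Gamma(2h+1)\sin(\pi h)\,|\Gamma(-h+i\lambda)|^2 .
\]
By \cite[Sections 4.3--4.4]{LV} and the reflection formula,
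\[
\widehat{R^B_h}=b\cosh\pi\lambda,\qquad
\widehat{Q_{h,\gamma}}=\frac{2hF_\gamma}{h^2+\lambda^2},\qquad F_\gamma=\frac{|\Gamma(1-K/2+i\lambda/\gamma)|^2}{\Gamma(1-K)} .
\]
The formula for $\widehat{Q_{h,\gamma}}$ is given there for $K<1$. It extends to $0<K<2$, since both sides are analytic in $K$ for fixed $\gamma$. In particular $\widehat{Q_{h,1}}=2b\cos\pi h$.

This gives \eqref{fL}. By Stirling's formula, $f_L$ decays exponentially. Its logarithm is Lipschitz, because $\operatorname{Im}(\Gamma'/\Gamma)$ is bounded on each vertical line in $\re z>0$.

Stirling's formula also gives the stated values of $\nu$ and $c$ in Example~\ref{exrough}. It remains to check positivity, which is clear in (b). For $\gamma>2h$, Euler's product gives
\[
F_\gamma=\prod_{j\ge1}\Big(1+\frac{h^2+\lambda^2}{\gamma j(\gamma j-2h)}\Big)^{-1}.
\]
So $F_\gamma<1$, which settles (a), and $F_\gamma$ is strictly increasing in $\gamma>2h$. In (d), the density is $b\,(\cosh\pi\lambda+\varrho\cos\pi h)>0$.

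In (c) with $\gamma\le2h$ we have $F_\gamma\le0$, and (d) applies. In (c) with $\gamma>2h$, the density strictly exceeds the one for any $\gamma'\in(\gamma,2)$. The latter is nonnegative, because that kernel is a covariance \cite{EJ}.

In (e), $e^{-h\tau}R(1,e^\tau)=\frac12e^{h|\tau|}\big(1-(1-e^{-|\tau|})^{2h}\big)$. This is a series in the functions $e^{-(j-h)|\tau|}$, $j\ge1$, with positive coefficients, so its Fourier transform is positive.
\end{proof}

Below, $\|\cdot\|_2$ is the norm of $L^2(\Omega)$.

\begin{lemma}\label{reg}
Let $y$ be a continuous process with $\|y_t\|_2\le\Lambda$ and $\|y_t-y_s\|_2\le\Lambda|\log(t/s)|^\nu$ for $s,t\in(0,T]$. Then $\E\|Iy\|_T^2\le C\Lambda^2T^{2-2h}$.
\end{lemma}

\begin{proof}
Since $\|g\|_T\le T^{-h}\|g(T\cdot)\|_{N,1}$, it suffices to bound $\E\|Iy\|_{N,1}^2$ when $T=1$. Put $y_t=y_1$ for $t>1$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and set $\phi(\tau)=\chi(\tau)e^{-h\tau}Iy(e^\tau)$. For $|s|\le1$,
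\[
\|\phi(\tau)\|_2+\|\phi'(\tau)\|_2\le C\Lambda e^{(1-h)\tau},\qquad
\|\phi'(\tau+s)-\phi'(\tau)\|_2\le C\Lambda e^{(1-h)\tau}|s|^\nu,
\]
and all these quantities vanish for $\tau\ge2$. So the Sobolev--Slobodeckij norm of order $1+\nu/2$ satisfies
\[
\E\int|\hat\phi(\lambda)|^2(1+|\lambda|)^{2+\nu}\dif\lambda\le C\Lambda^2 .
\]
By Fourier inversion, $\int Iy\dif m=\frac1{2\pi}\int\hat\phi(\lambda)M(h+i\lambda)\dif\lambda$. The Cauchy--Schwarz inequality then gives $\|Iy\|_{N,1}^2\le\frac1{2\pi}\int|\hat\phi|^2/f_N$. To conclude, note that $1/f_N\le C(1+|\lambda|)^{1+2\nu}$ and $1+2\nu\le2+\nu$.
\end{proof}

The solution of \eqref{model} can be written as
\begin{equation}\label{split}
X_t=Z_Te^{\theta t}+r_T(t),\qquad t\le T,
\end{equation}
where
\[
Z_T=\mu+\theta\int_0^Te^{-\theta s}G_s\dif s,\qquad r_T(t)=G_t-\mu-\theta\int_t^Te^{\theta(t-s)}G_s\dif s .
\]
We have $Z_T\to Z$ in $L^2$. Also $Z\ne0$ a.s., since
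\[
\Var Z\ge\frac{\theta^{-2h}}{2\pi}\int|\Gamma(1+h+i\lambda)|^2f_N\dif\lambda>0 .
\]
Let $T\ge1$. The decay of $f_N$ and $f_L$ gives $\|G_t\|_2\le CT$ and $\|G_t-G_s\|_2\le CT|\log(t/s)|^\nu$ on $(0,T]$. The integral term of $r_T$ and its derivative are $O(T)$ in $L^2$, and $|t-s|\le T|\log(t/s)|^\nu$. So Lemma~\ref{reg} applies to $r_T$ with $\Lambda=CT^2$, and
\begin{equation}\label{rem}
IX=Z_Tg_\theta+Ir_T,\qquad\E\|Ir_T\|_T^2\le CT^6 .
\end{equation}

\begin{proposition}\label{lik}
Let $T\ge1$. The law of $(X_t)_{t\le T}$ with drift $\theta'X_t+\alpha'$, where $(\theta',\alpha')\in\R^2$, has a positive density with respect to its law under $(\theta,\alpha)$. The logarithm of this density is
\begin{equation}\label{loglik}
(\theta'-\theta)\,\delta(IX)+(\alpha'-\alpha)\,\delta(g_0)-\tfrac12\big\|(\theta'-\theta)IX+(\alpha'-\alpha)g_0\big\|_T^2 .
\end{equation}
\end{proposition}

\begin{proof}
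We have $IX=\mathcal VG+\mu(g_\theta-g_0)$, where $\mathcal Vg(t)=\int_0^te^{\theta(t-s)}g(s)\dif s$. By \eqref{rem} and Lemma~\ref{one}, $\E\|\mathcal VG\|_T^2<\infty$. The Volterra operator $\mathcal V$ has no nonzero eigenvalue.

Apply Theorem~\ref{ramer} with $U=(\theta'-\theta)IX+(\alpha'-\alpha)g_0$. Since $G-U=X-\theta'IX-\alpha'g_0$, the solution map of the equation with parameters $(\theta',\alpha')$ sends $G-U$ to $X$. Taking $\Phi$ to be a bounded function of that solution map proves the claim.
\end{proof}

The Gram matrix of $IX$ and $g_0$ is invertible unless $X\equiv0$, which has probability zero. So the quadratic polynomial \eqref{loglik} has a unique maximizer $(\theta_T^*,\alpha_T^*)$. Changing the reference parameter changes the polynomial only by an additive constant, so the maximizer is a statistic. We put $\mu_T^*=\alpha^*_T/\theta^*_T$, and $\mu^*_T=0$ if $\theta^*_T=0$.

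\begin{proof}[Proof of Theorem~\ref{main}]
Let $a_T=\|g_\theta\|_T$ and $b_T=\|g_0\|_T$. By \eqref{CM} and Lemma~\ref{one}, $T/\|G_T\|_2\le b_T\le CT^{1-h}$. Hence $b_T\to\infty$ and $b_T/a_T\to0$. Put $\xi_T=\delta(g_\theta)/a_T$ and $\eta_T=\delta(g_0)/b_T$.

\emph{Step 1: asymptotic independence.} The vector $(Z_T,\xi_T,\eta_T)$ is Gaussian. By \eqref{repr},
\[
\Cov(Z_T,\delta(g_\theta))=\theta\int_0^Te^{-\theta s}g_\theta(s)\dif s=O(T),\qquad\Cov(Z_T,\delta(g_0))=O(1).
\]
Let $S=T-\sqrt T$. Again by \eqref{repr}, $\delta_S(g)$ is the projection of $\delta_T(g)$ on the span of $(G_t)_{t\le S}$. Therefore
\[
|\langle g_\theta,g_0\rangle_T|\le a_Sb_S+a_T(b_T^2-b_S^2)^{1/2}.
\]
Proposition~\ref{norms} gives $a_S/a_T\to0$. By \eqref{var} and \eqref{CM}, $T^2b_T^{-2}$ is nondecreasing in $T$, so $S/T\le b_S/b_T\le1$. Thus $\langle g_\theta,g_0\rangle_T=o(a_Tb_T)$, and $(Z_T,\xi_T,\eta_T)\law(Z,\xi,\eta)$.

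\emph{Step 2: the likelihood.} Let $J_T$ be the Gram matrix of $IX/A_T$ and $g_0/B_T$, and let
\[
\Delta_T=\big(\delta(IX)/A_T,\ \delta(g_0)/B_T\big)^\top .
\]
The product rule for the divergence gives $\delta(Z_Tg_\theta)=Z_T\delta(g_\theta)-\Cov(Z_T,\delta(g_\theta))$. By Theorem~\ref{ramer} and \eqref{rem}, $\E\,\delta(Ir_T)^2\le CT^6$. Since $A_T$ grows exponentially, Proposition~\ref{norms} and Step 1 yield
\[
\Delta_T=(Z_T\xi_T,\eta_T)^\top+o_P(1),\qquad J_T=\operatorname{diag}(Z_T^2,1)+o_P(1).
\]

Take $\theta'=\theta+u_1/A_T$ and $\mu'=\mu+u_2/(\theta B_T)$. Then $B_T(\theta'\mu'-\alpha)=u_2+o(1)$, uniformly for bounded $u$. By \eqref{loglik}, the assumption of Theorem~\ref{lam} holds with $J=\operatorname{diag}(Z^2,1)$. This gives the lower bound.

Moreover, $\big(A_T(\theta_T^*-\theta),B_T(\alpha^*_T-\alpha)\big)^\top=J_T^{-1}\Delta_T$. Since $B_T/A_T\to0$, we have $\theta B_T(\mu^*_T-\mu)=B_T(\alpha_T^*-\alpha)+o_P(1)$. The assertions on $(\theta^*_T,\mu^*_T)$ follow.
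\end{proof}

\begin{proof}[Proof of Theorem~\ref{loggain}]
Put $\eps=T^{h-H}$. By Lemma~\ref{two}, $B_T^{-2}\sim2p\,T^{2H-2}\,\Sz_p(f_L+\eps^2)$. Let $a=\pi/\gamma$ and $\Lambda=a^{-1}\log\eps^{-2}$. By \eqref{fL}, $f_L=q\,e^{-a|\lambda|}$, where $q(\lambda)=|E(i\lambda)|^2$ and
\[
E(z)=\sigma\sqrt\kappa\,\frac{\Gamma(1-K/2+z/\gamma)}{H+z}\Big(\frac{e\gamma}z\Big)^{z/\gamma}.
\]
The function $\log|E|$ is harmonic on $\re z>0$ and continuous up to the boundary. By Stirling's formula it is $O(\log(2+|z|))$. It is therefore the Poisson integral of its boundary values, and
\[
\Sz_p(q)=E(p)^2=\sigma^2\kappa\,\Gamma(1-K+1/\gamma)^2\,(e\gamma/p)^{2p/\gamma}.
\]

The ratio of $f_L+\eps^2$ to $q\,e^{-a\min(|\lambda|,\Lambda)}$ lies between $\min(1,1/q)$ and $1+1/q$, and it tends to $1$ pointwise. Direct integration gives
\[
\int\min(|\lambda|,\Lambda)\,\Pi_p(\mathrm d\lambda)=\frac{2p}\pi\log\frac{e\Lambda}p+o(1).
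\]
By dominated convergence,
\[
\Sz_p(f_L+\eps^2)\sim\Sz_p(q)\,(e\Lambda/p)^{-2p/\gamma}=\sigma^2\kappa\,\Gamma(1-K+1/\gamma)^2\,(\Lambda/\gamma)^{-2p/\gamma}.
\]
Finally, $\Lambda/\gamma=\frac2\pi(H-h)\log T$. For the Lei--Nualart process, use $\kappa\,\Gamma(2-2H)=H|2H-1|$.
\end{proof}

\begin{remark}
A lower bound of this kind needs the rough summand. For Example~\ref{exsmooth} we have just shown that $v(0)\le v(\eps)\to0$. So if $G=L$, then $\|g_0\|_T=\infty$. By the Cameron--Martin theorem, laws with the same $\theta$ and different $\mu$ are then singular for every $T>0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{lse}]
The conditions of \cite{EE,CGL} do not cover sums with different indices, so we argue directly. Put $U=Z_Te^{\theta T}$ and
\[
Y_T=\int_0^Te^{-\theta(T-t)}\dif G_t-\frac{G_T}{\theta T},
\]
where the integral is defined by parts.

\emph{Step 1: expansion.} By \eqref{split}, $X_T=U+r_T(T)$, $T\bar X=U/\theta+O_P(T^C)$, and
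\[
\int_0^TX_t^2\dif t=\frac{U^2}{2\theta}+2U\int_0^Te^{-\theta(T-t)}r_T(t)\dif t+O_P(T^C).
\]
Also $X_T-\theta T\bar X=\alpha T+G_T$. Hence the numerator of $\hat\theta_T-\theta$ is
\[
U\Big[r_T(T)-2\theta\int_0^Te^{-\theta(T-t)}r_T(t)\dif t-\mu-\frac{G_T}{\theta T}\Big]+O_P(T^C).
\]
Since $\mathrm d(e^{\theta t}r_T)=e^{\theta t}\big((2\theta r_T+\theta\mu)\dif t+\mathrm dG_t\big)$, the bracket equals $Y_T+O_P(e^{-\theta T})$. The denominator is $(1+o_P(1))U^2/(2\theta)$. Consequently
\begin{equation}\label{lseexp}
\begin{aligned}
U(\hat\theta_T-\theta)&=(2\theta+o_P(1))\,Y_T+O_P(T^Ce^{-\theta T}),\\
T(\hat\alpha_T-\alpha)&=G_T-(2+o_P(1))\,Y_T+o_P(1).
\end{aligned}
\end{equation}

\emph{Step 2: the size of $Y_T$.} We have $Y_T=\int G_{Tu}\,m_T(\mathrm du)$ for measures $m_T$ of bounded total variation, with
\[
M_T(z)=z\int_0^1u^{z-1}e^{-\theta T(1-u)}\dif u-\frac1{\theta T}.
\]
On each vertical line in $\re z>0$, $|M_T(z)|\le C\min(1,|z|/T)$. Moreover $\theta TM_T(z)\to z-1$ and $M_T(h+iTy)\to iy/(\theta+iy)$. Write $Y_T=Y_T^N+Y_T^L$ for the contributions of $N$ and $L$. By \eqref{var} and dominated convergence,
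\begin{align*}
T^{2\beta}\Var Y_T^N&\to\frac c{2\pi}\int\frac{|y|^{1-2\nu}}{\theta^2+y^2}\dif y=\frac{c\,\theta^{-2\nu}}{2\sin\pi\nu},\\
T^{2-2H}\Var Y_T^L&\to\frac1{2\pi\theta^2}\int|H-1+i\lambda|^2f_L\dif\lambda .
\end{align*}
For $\nu<\nu'<\min(1,2\nu)$ we also have
\[
|\Cov(N_s,Y_T^N)|\le C(sT)^h\int\big(|h+i\lambda|/T\big)^{\nu'}f_N\dif\lambda\le Cs^hT^{h-\nu'} .
\]
So $T^\beta Y_T^N$ is asymptotically independent of $Z$. Together with \eqref{lseexp} and \eqref{AB}, these limits prove (i).

\emph{Step 3: the estimator of $\mu$.} Step 2 gives $Y_T=o_P(T^{1-p})$. By \eqref{lseexp},
\[
\theta T^p(\hat\mu_T-\mu)=T^{p-1}G_T+o_P(1),
\]
which gives the limit law in (ii). If $H\le h$, then $T^{2p}B_T^{-2}\ge2p\,\Sz_p(f_N)>0$. If $H>h$, then
\[
T^{2p}B_T^{-2}=2p\,\Sz_p\big(f_L+T^{2h-2H}f_N\big)
\]
decreases to $2p\,\Sz_p(f_L)$. This limit is positive exactly when the integral in (ii) is finite.
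\end{proof}

\end{document}
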